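# Minimax Bounds on Batched Convex Optimization with Reusable Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Duchi, Ruan and Yun showed that with $n$ independently perturbed gradients per round, minimizing a smooth strongly convex function on $[0,1]^d$ at nearly the sequential rate $1/n$ takes on the order of $d\log\log n$ rounds. We determine how far this improves when the noise comes from sampling convex Lipschitz losses that can be reused. The algorithm may evaluate each sampled loss at many points of a fixed neighborhood of the cube, in up to $k$ different rounds. For fixed $d\ge2$, nondegenerate class parameters, any $M\le d$ rounds and any $k$, we prove lower and upper bounds that agree up to logarithmic factors. With unrestricted reuse the minimax rate is $n^{-\min\{2e_M,1\}}$, where
$$e_M=\sum_{t=1}^M\frac1{d+1+d^{-1}+\dots+d^{1-t}}.$$
Reaching $1/n$ up to logarithms takes exactly $\lceil\log2/\log(1+1/d)\rceil$ rounds if $k=1$, and exactly $\lceil d/2\rceil+1$ rounds if $k\ge2$. The lower bounds hold for every local oracle, and the upper bounds use only function values. If the individual losses need not be convex, reuse does not improve the original first-order exponent for any fixed $M$.

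**Keywords:** Stochastic convex optimization, batched optimization, common random numbers, lower bounds

## 1. Introduction

A parallel machine can evaluate many gradients at once, so the running time of an optimization method often depends mainly on how many times it must wait for answers. Duchi et al. (2018) measured the cost of limiting this number. In their model an algorithm makes $n$ queries in each of $M$ rounds, and every reply carries independent noise. For smooth strongly convex functions and noisy gradients, they found that for fixed $d$ and $M$ the optimal error is
$$n^{-\left(1-\left(\frac d{d+2}\right)^M\right)}\tag{1}$$
up to subpolynomial factors. Approaching the sequential rate $1/n$ takes about $d\log\log n$ rounds.

In learning and simulation, independence of the noise is usually a choice. The objective is an expectation $f(x)=\mathbb E F(x)$, and a sampled loss $F$ is a data point or a random seed that can be evaluated again. This paper asks how much of the cost in (1) remains when the algorithm may do so.

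We assume that each loss is convex and Lipschitz and that the mean is smooth and strongly convex. The losses may have kinks, as in median regression. Queries may be placed in a fixed neighborhood of the feasible cube, and each loss may be used in at most $k$ rounds. For fixed $d\ge2$ and $M\le d$, and under a nondegeneracy condition on the class parameters, we show that the minimax error is $n^{-\min\{2e_M,1\}}$ up to logarithms. Here $e_0=0$, and $e_T$ solves the linear equation
$$e_T=\sum_{j=1}^{\min\{k,T\}}d^{-j}\,\bigl(1-e_T+d\,e_{T-j}\bigr).\tag{2}$$
The table compares the two extreme values of $k$ with (1).

| Access | Error exponent, capped at 1 | Value at $d=3$, $M=2$ | Rounds for $\tilde O(1/n)$ |
|---|---|---|---|
| Independent noise | $1-(\frac d{d+2})^M$ | $16/25$ | order $d\log\log n$ |
| Reuse within one round | $2\bigl(1-(\frac d{d+1})^M\bigr)$ | $7/8$ | $\lceil\log2/\log(1+1/d)\rceil$ |
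| Unrestricted reuse | $\sum_{t=1}^M\frac2{d+1+\dots+d^{1-t}}$ | $25/26$ | $\lceil d/2\rceil+1$ |

Reuse within a round removes the dependence of the round count on $n$. Reuse across rounds helps for a second reason: early rounds can find out which losses will matter later. Our lower bound determines how much can be gained this way. Until the rate reaches $1/n$, each increase of $k$ up to $M$ improves it by a power of $n$.

Several lines of work are related. Perchet et al. (2016) studied few-round procedures for bandits. Common random numbers and multi-point feedback are known to help sequential methods (Kleinman et al., 1999; Agarwal et al., 2010; Duchi et al., 2015). The parallel lower bounds of Nemirovski (1994), Diakonikolas and Guzmán (2019) and Bubeck et al. (2019) need a dimension that grows with the batch size. So do those of Woodworth et al. (2018), who also allow repeated queries to a sample. In low dimension, Salehkaleybar et al. (2021) obtained nearly optimal one-round rates for individually smooth losses under a communication constraint. We know of no earlier tight bounds for the problem considered here.

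Our hard instances build on the nested functions of Smith et al. (2017) and Duchi et al. (2018). We analyze them with a truncated oracle, as is usual in parallel lower bounds. The new ingredient is a family of decoy losses that hides which samples carry information. Our algorithm uses multilevel gradient estimates (Heinrich, 2001; Salehkaleybar et al., 2021), randomized rounding (Alistarh et al., 2017) and sampling by sensitivity (Langberg and Schulman, 2010). The idea of setting aside losses that are affine near the solution appears in the quantile regression algorithm of Portnoy and Koenker (1997).

**Notation.** We write $\mathbf D=[0,1]^d$ and $\mathbf D^+=[-1,2]^d$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf B(u,r)$ is a closed ball. Unless stated otherwise, $c,C>0$ depend only on $d$ and the class parameters, and may change from line to line. The notation $\tilde O$ hides such constants and powers of $\log n$.

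## 2. Problem Formulation

Let $\mathcal P$ be the set of laws of random functions $F:\mathbf D^+\to\mathbb R$ with the following properties.

i. Each $F$ is convex and $L$-Lipschitz.

ii. The mean $f=\mathbb EF$ is $\lambda$-strongly convex and has an $H$-Lipschitz gradient.

We assume throughout that
$$d\ge2,\qquad H>\lambda>0,\qquad L\ge3\lambda\sqrt d.\tag{3}$$
A lower bound on $L$ of this order is needed for $\mathcal P$ to be nonempty.

Samples $F_1,F_2,\dots$ are drawn independently from an unknown $P\in\mathcal P$. A query is a pair $(x,i)\in\mathbf D^+\times\mathbb N$, and a *local oracle* answers it. This means that the reply includes the exact value $F_i(x)$, and that two losses which coincide near $x$ produce the same reply. The reply may, for example, contain all derivatives of $F_i$ that exist at $x$.

An algorithm in $\mathcal A_{M,k}$ runs for $M$ rounds. In each round it chooses at most $n$ queries, using earlier replies and its own randomness. Each index $i$ may appear in at most $k$ rounds, not necessarily consecutive, and any number of times within those rounds. These limits apply whatever replies the algorithm receives. At the end it outputs $\widehat x\in\mathbf D$. The minimax risk is
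$$\mathfrak M_{M,k}(n)=\inf_{\mathcal A_{M,k}}\ \sup_{P\in\mathcal P}\ \mathbb E\Bigl[f(\widehat x)-\min_{\mathbf D}f\Bigr].$$
Reuse is unrestricted when $k\ge M$. We write $x^\star$ for the minimizer of $f$ on $\mathbf D$.

## 3. The main ideas

Sections 3.1 and 3.2 are informal. Section 3.3 defines the scales used in both proofs.

### 3.1. Achieving faster rates

Since $f$ is smooth and every loss is convex, the gradient of a random loss varies by $O(h)$ on average over a cube of side $h$. In the worst case, a fraction $h$ of the losses bend sharply on the cube and the rest are affine there. About $1/\delta$ losses therefore suffice to measure, to accuracy $\delta$, the change in $\nabla f$ across a cube of side $\delta$.

Suppose $x^\star$ is known to within $\delta_{T-1}$ before round $T$, and we want accuracy $\delta_T$ after it. Testing $1/\delta_T$ losses on every cube of side $\delta_T$ costs $\delta_T^{-1}(\delta_{T-1}/\delta_T)^d$ queries. Setting this equal to $n$ gives the exponent for $k=1$.

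Most of these queries go to losses that turn out to be affine on the cube. With reuse across rounds, we can screen the losses in advance. In a round $t<T$ we divide the current search region into cubes of side $h_t$ and record which losses bend on each. Only a fraction $h_{t-1}$ survived the previous screening, so round $t$ costs
$$\frac{h_{t-1}}{\delta_T}\Bigl(\frac{\delta_{t-1}}{h_t}\Bigr)^d.\tag{4}$$
Setting this equal to $n$ in each of the last $\min\{k,T\}$ rounds, with $h_T=\delta_T$, gives (2).

### 3.2. Lower bounds on the benefit of reuse

The hard instance follows a random path $u_0,u_1,\dots,u_{M+1}=x^\star$ whose step from $u_t$ has length of order $\delta_t$. The step from $u_T$ is encoded in a fraction of order $\delta_T$ of the losses, and only within distance $\delta_T$ of $u_T$. To learn it in round $T$, the algorithm must choose both a rare sample and a rare location.

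We also include a fraction of order $h_t$ of *decoys*, which agree with the informative losses outside $\mathbf B(u_t,h_t)$. A decoy has curvature at most of order $1/h_t$, so the mean stays smooth. Unless a sample was queried in $\mathbf B(u_{t-1},h_{t-1})$, its chance of being informative is $O(\delta_T/h_{t-1})$. A query in round $t$ lands in $\mathbf B(u_t,h_t)$ with probability $O((h_t/\delta_{t-1})^d)$. The product of these two probabilities is the reciprocal of (4), which is why the bounds match.

### 3.3. The recursion for the scales

Put $s_T=\max\{T-k,0\}$. Screening for round $T$ begins in round $s_T+1$.

**Lemma 1** *Let $1\le T\le d$, and define $e_T$ by (2).*

1. *We have $0<e_T-e_{T-1}\le1/(d+1)$.*

2. *There are numbers $g_{t,T}$, for $s_T\le t\le T$, with $g_{s_T,T}=0$ and $g_{T,T}=e_T$, such that for $s_T<t\le T$,*
$$e_{t-1}<g_{t,T}\le e_t,\qquad(e_T-g_{t-1,T})+d(g_{t,T}-e_{t-1})=1.$$

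3. *The number $e_T$ is strictly increasing in $k$ for $1\le k\le T$. It equals $1-(\frac d{d+1})^T$ when $k=1$, and $\sum_{t=1}^T(d+1+\dots+d^{1-t})^{-1}$ when $k\ge T$.*

For a parameter $m>1$, define
$$\delta_t=m^{-e_t},\qquad h_{t,T}=m^{-g_{t,T}}.\tag{5}$$
Then $h_{s_T,T}=1$ and $h_{T,T}=\delta_T$. For $s_T<t\le T$,
$$\delta_t\le h_{t,T}<\delta_{t-1},\qquad\frac{h_{t-1,T}}{\delta_T}\Bigl(\frac{\delta_{t-1}}{h_{t,T}}\Bigr)^d=m.\tag{6}$$

## 4. Lower Bounds

Our main result limits every method of reusing samples.

**Theorem 2** *Assume (3). There is $c=c(d,L,H,\lambda)>0$ such that, for every local oracle, all $1\le M\le d$ and all $k,n\ge1$,*
$$\mathfrak M_{M,k}(n)\ge c\,n^{-\min\{2e_M,1\}}.$$

We make three remarks.

1. The bound loses no logarithmic factor. It allows an algorithm to divide its queries among samples in any way, depending on all earlier replies.

2. The range $M\le d$ covers the whole transition to the sequential rate, because $e_d\ge1-(\frac d{d+1})^d\ge\frac12$.

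3. The gap between this bound and (1) depends on the convexity of the individual losses, as the next result shows. Its proof adapts the argument of Duchi et al. (2018).

**Proposition 3** *Assume (3), and enlarge $\mathcal P$ by dropping the requirement that each $F$ be convex. For every local oracle and all $M,k,n\ge1$, the minimax risk is then at least $c\,n^{-(1-(d/(d+2))^M)}$, where $c>0$ may also depend on $M$.*

## 5. Upper Bounds

The screening method attains the exponent in Theorem 2.

**Theorem 4** *Assume (3). There is $C=C(d,L,H,\lambda)$ with the following property. For all $1\le M\le d$, $k\ge1$ and $n\ge2$, some algorithm in $\mathcal A_{M,k}$ that uses only function values satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\bigl[f(\widehat x)-f(x^\star)\bigr]\le C\Bigl(\frac{\log^4n}{n}\Bigr)^{\min\{2e_M,1\}}.$$

Together the two theorems determine the number of rounds exactly.

**Corollary 5** *Assume (3), with $d,L,H,\lambda$ fixed. The least $M$ for which $\mathfrak M_{M,k}(n)=\tilde O(1/n)$ is*
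$$\Bigl\lceil\frac{\log2}{\log(1+1/d)}\Bigr\rceil\quad\text{if }k=1,\qquad\qquad\Bigl\lceil\frac d2\Bigr\rceil+1\quad\text{if }k\ge2.$$

In particular, using each sample in two rounds already gives the optimal round count. The order of the oracle, which changes the exponent under independent noise, has no effect on it here.

Some questions remain. We have not tried to remove the logarithms, and our constants are exponential or worse in $d$. The screening test evaluates losses outside $\mathbf D$, and we have not proved Theorem 4 for queries confined to $\mathbf D$. The algorithm also needs to know $L$, $H$ and $\lambda$. Finally, our results do not determine the rates for a nonsmooth mean.

## Appendix A. Roadmap and the exponents

This appendix proves Lemma 1 and deduces Corollary 5 from the two theorems. Appendix B proves Theorem 2, Appendix C proves Proposition 3, and Appendix D proves Theorem 4.

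### A.1. Proof of Lemma 1

For $s_T\le t\le T$, let
$$\gamma_{t,T}(\nu)=\sum_{j=1}^{t-s_T}d^{-j}(1-\nu+d\,e_{t-j}).$$
These functions are nonincreasing in $\nu$, and $e_T$ is the unique fixed point of $\gamma_{T,T}$. For $t>s_T$,
$$\gamma_{t,T}(\nu)=e_{t-1}+\frac{1-\nu+\gamma_{t-1,T}(\nu)}d.\tag{7}$$

We prove part 1 by induction on $T$. If $s_T\le t<T$ and $e_t\le\nu\le1$, all summands are nonnegative. Since $s_t\le s_T$,
$$0\le\gamma_{t,T}(\nu)\le\gamma_{t,t}(\nu)\le\gamma_{t,t}(e_t)=e_t.\tag{8}$$
At $\nu=e_{T-1}$, equations (7) and (8) give $\gamma_{T,T}(\nu)>\nu$. At $\nu=e_{T-1}+\frac1{d+1}\le\frac T{d+1}<1$, they give $\gamma_{T,T}(\nu)\le\nu$. The fixed point lies between these values, which proves part 1.

For part 2, take $g_{t,T}=\gamma_{t,T}(e_T)$ and use (7), (8) and $e_T<1$.

For part 3, induct on $T$ again. Raising $k$ by one does not decrease $e_1,\dots,e_{T-1}$, so it does not decrease $\gamma_{T,T}(\nu)$ for $\nu<1$. If $k<T$, it also adds a positive term. This proves the monotonicity.

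When $k=1$, equation (2) reads $1-e_T=\frac d{d+1}(1-e_{T-1})$, which gives the first formula. When $k\ge T$, put $S_t=\sum_{j=0}^td^{-j}$ and consider the candidate solution
$$e_t-e_{t-1}=\frac1{d+S_{t-1}},\qquad g_{t,T}=e_T-S_t(e_T-e_t).$$
It has $g_{0,T}=0$ and $g_{T,T}=e_T$. Using $d(S_t-1)=S_{t-1}$, we find
$$(e_T-g_{t-1,T})+d(g_{t,T}-e_{t-1})=(d+S_{t-1})(e_t-e_{t-1})=1.$$
So the candidate satisfies (7) at $\nu=e_T$, and hence (2). ∎

### A.2. Proof of Corollary 5

By Theorems 2 and 4, we need the least $M$ with $e_M\ge\frac12$. This is at most $d$. For $k=1$ the claim follows from the closed form in Lemma 1.

Let $k\ge2$ and $M=\lceil d/2\rceil$. The formula for unrestricted reuse gives $e_M\le M/(d+1)\le\frac12$. The second inequality is strict for even $d$. The first is strict for odd $d$, since then $M\ge2$. Thus $\lceil d/2\rceil$ rounds are too few.

For sufficiency we may take $k=2$. Let $M=\lceil d/2\rceil+1\le d$ and $\Delta_T=e_T-e_{T-1}$, and suppose that $e_M<\frac12$. For $2\le T\le M$, equation (2) gives
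$$(d+1)\Delta_T=1-\Delta_{T-1}+\frac{1-e_T}d>\frac d{d+1}+\frac1{2d}>\frac{d+1}{d+2}.$$
Also $\Delta_1=1/(d+1)$. Hence $e_M>M/(d+2)\ge\frac12$, a contradiction. ∎

## Appendix B. Proof of Theorem 2

### B.1. Two operations on cones

Let $\varphi_\rho(r)=|r|$ for $|r|\ge\rho$, and $\varphi_\rho(r)=(r^2+\rho^2)/(2\rho)$ otherwise. Define
$$\operatorname{smax}(p,q)=\tfrac12\bigl(p+q+\varphi_{1/8}(p-q)\bigr).$$
This function is convex and has a Lipschitz gradient. Its partial derivatives are nonnegative and sum to one. It equals $\max\{p,q\}$ when $|p-q|\ge\frac18$.

For $\|z\|\le\frac1{16}$, put
$$\Phi_z(x)=\operatorname{smax}\bigl(\|x\|,\ \tfrac14+\tfrac12\|x-z\|\bigr).$$
Then $\Phi_z$ is convex and 1-Lipschitz. The triangle inequality gives
$$\Phi_z(x)=\|x\|\ \text{ if }\|x\|\ge\tfrac78,\qquad\Phi_z(x)=\tfrac14+\tfrac12\|x-z\|\ \text{ if }\|x\|\le\tfrac18.$$
Between these two regions both arguments of smax have bounded second derivatives. So $\nabla\Phi_z$ is locally Lipschitz away from $z$, and $\|\nabla^2\Phi_z(x)\|\le C/\|x-z\|$ almost everywhere.

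Now suppose $G$ is convex and 1-Lipschitz on $\mathbb R^d$, and equals a cone $b+\sigma\|x-u\|$ on $\mathbf B(u,2r)$, where $0<\sigma\le1$. We use two ways of changing $G$ on $\mathbf B(u,r)$.

- **Moving the apex** at radius $r$ to a point $u'\in\mathbf B(u,r/16)$ replaces $G$ there by $b+\sigma r\,\Phi_{(u'-u)/r}((x-u)/r)$. On $\mathbf B(u',r/16)$ the result is a cone with apex $u'$ and slope $\sigma/2$.
- **Rounding** at radius $r$ replaces $G$ there by $b+\sigma\varphi_r(\|x-u\|)$. We call $\mathbf B(u,r)$ the *core*. The gradient on the core is $(\sigma/r)(x-u)$.

Each formula is convex and 1-Lipschitz on $\mathbf B(u,2r)$, and agrees with $G$ for $r\le\|x-u\|\le2r$. Both operations therefore preserve convexity and the Lipschitz bound.

### B.2. Function construction

We choose three constants in order: a small $a\in(0,1)$, a small $\theta>0$, and a large $K$. Use the scales (5) with $m=Kn$. By the strict inequality in part 2 of Lemma 1, a large $K$ ensures that
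$$\delta_t\le h_{t,T}\le\delta_{t-1}/32\qquad(s_T<t\le T\le M).$$

Let $v_0,\dots,v_M$ be independent and uniform on $\mathbf B(0,\theta)$. Let $u_0$ be the center of $\mathbf D$, and put $u_{t+1}=u_t+\delta_tv_t$.

Start from $G_0(x)=\|x-u_0\|$. For $t<M$, obtain $G_{t+1}$ from $G_t$ by moving the apex at radius $\delta_t$ to $u_{t+1}$. For $t\ge1$, the function $G_t$ is a cone of slope $2^{-t}$ on $\mathbf B(u_t,\delta_{t-1}/16)$.

Every sample receives an independent *label*, which specifies a function $\Psi$. There are three kinds.

- The **decoy** $(t,T)$, for $s_T<t<T\le M$, has level $t$. Its function is $G_t$ rounded at radius $h_{t,T}$.
- The **steering label** $t$, for $0\le t\le M$, has level $t$. Its function is obtained from $G_t$ by moving the apex at radius $\delta_t$ to a point $z_t$, and then rounding at radius $\delta_t/32$.
- The **null label** has $\Psi=0$ and no level.

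To define $z_t$, let $W_t=1+a\cdot\#\{\text{labels of level at most }t\}$, and set
$$z_t=u_t+\frac{W_t}a(u_{t+1}-u_t),\qquad\theta=\frac a{128\,W_M}.$$
Then
$$\|z_t-u_t\|\le\delta_t/128,\qquad\|u_{M+1}-u_t\|\le2\theta\delta_t\le\delta_t/64.\tag{9}$$
In particular, all the operations above are permitted.

A label made by rounding a cone of slope $\sigma$ at radius $\rho$ has probability $a\rho/\sigma$. The null label takes the remaining mass. There are at most $C$ labels, each with $\rho\le1$ and $\sigma\ge2^{-M-1}$, so this is a distribution when $a$ is small. It does not depend on $v=(v_0,\dots,v_M)$. Let $P_v$ be the law of
$$F(x)=\lambda\bigl(\tfrac12\|x-u_0\|^2+\Psi(x)\bigr).$$

**Lemma 6** *If $a$ is small enough, then $P_v\in\mathcal P$ for every $v$, and $x^\star=u_{M+1}$.*

**Proof** Each loss is convex. Its Lipschitz constant on $\mathbf D^+$ is at most $\lambda(\frac32\sqrt d+1)\le L$. The mean is $\lambda$-strongly convex.

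Consider a label whose core has radius $\rho$. Its function is continuously differentiable. Outside the core it consists of pieces of cones and of rescaled copies of $\Phi_z$, each used only at distance at least $\rho$ from its apex. Its gradient is therefore $(C/\rho)$-Lipschitz, with $C$ independent of $a$, $\theta$ and $K$. Weighting by the label probabilities shows that $\nabla f$ is $\lambda(1+Ca)$-Lipschitz. This constant is at most $H$ for small $a$.

By (9), the point $x=u_{M+1}$ lies in $\mathbf D$ and in every core. A label whose core has center $y$ thus contributes $a(x-y)$ to $\nabla f(x)/\lambda$. We claim that the common quadratic and the labels of level at most $t$ together contribute $W_t(x-u_{t+1})$.

The quadratic alone contributes $x-u_0$. The decoys of level $t$ are centered at $u_t$. By induction, the total before adding steering label $t$ is therefore $(W_t-a)(x-u_t)$. Adding that label gives
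$$(W_t-a)(x-u_t)+a(x-z_t)=W_t(x-u_{t+1}),$$
as claimed. Taking $t=M$ yields $\nabla f(u_{M+1})=0$. ∎

Call a label *$t$-deep* if it is steering label $t$ or has level greater than $t$. The construction gives four facts.

- **(F1)** The function of a $t$-deep label equals $G_t$ outside $\mathbf B(u_t,\delta_t)$.
- **(F2)** The function $G_t$, and the function of each label that is not $t$-deep, depend only on $v_0,\dots,v_{t-1}$.
- **(F3)** The $t$-deep labels have total probability at most $Ca\delta_t$, since their cores have radius at most $\delta_t$.
- **(F4)** The decoy $(t,T)$ has probability at least $ah_{t,T}$, and its function equals $G_t$ outside $\mathbf B(u_t,h_{t,T})$.

### B.3. The information recursion

Fix an algorithm. Alongside its real run, consider a *truncated run* with the same $v$, labels and internal randomness. In round $t$ of the truncated run, every sample with a $t$-deep label answers as if its function $\Psi$ were $G_t$. All other samples answer truthfully.

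By (F2), the replies of round $t$ in this run depend on $v$ only through $v_0,\dots,v_{t-1}$. Hence $v_{t-1}$ is independent of the collection consisting of the labels, $v_0,\dots,v_{t-2}$, and the queries of rounds $1,\dots,t$. Likewise, $v_M$ is independent of the pair consisting of $u_M$ and the output.

Let $E_T$ be the event that, in round $T$ of the truncated run, a sample with a $T$-deep label is queried in $\mathbf B(u_T,\delta_T)$. If none of $E_1,\dots,E_M$ occurs, then (F1), locality and induction on the round show that the two runs coincide.

**Lemma 7** *For $1\le T\le M$, we have $\mathbb P(E_T)\le C/K$, with $C$ independent of $K$.*

**Proof** We work in the truncated run and fix $T$. For $s_T<t\le T$, call a query of round $t$ *close* if its point lies in $\mathbf B(u_t,h_{t,T})$. Call it *blind* in either of the following cases:

- $t=s_T+1$, and its sample was used in no earlier round;
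- $t>s_T+1$, and its sample received no close query in round $t-1$.

Suppose $E_T$ occurs through sample $i$. Let $t>s_T$ be the least index such that $i$ receives a close query in each of the rounds $t,\dots,T$. If $t>s_T+1$, the close query in round $t$ is blind by minimality. If $t=s_T+1$, then either $t=1$ or the rounds $t,\dots,T$ exhaust the $k$ permitted uses of $i$. The query is blind in this case too. So $E_T$ requires a close, blind query to a $T$-deep sample.

Fix $t$ and $j\le n$. Let $B_i$ be the event that the $j$th query of round $t$ is blind and uses sample $i$. We claim that
$$\sum_i\mathbb P(B_i\text{ and }i\text{ is }T\text{-deep})\le\frac{C\delta_T}{h_{t-1,T}}.\tag{10}$$

If $t=s_T+1$, then $B_i$ does not depend on the label of $i$. The events $B_i$ are disjoint and $h_{s_T,T}=1$, so (10) follows from (F3).

Now let $t>s_T+1$. Fix all randomness except the label of $i$, and suppose that $B_i$ holds when this label is $T$-deep. Change the label to the decoy $(t-1,T)$.

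In every round $r\le t-2$, both labels are $r$-deep, so all replies are unchanged. In round $t-1$, the original label answers with $G_{t-1}$. Sample $i$ receives no close query in that round, so by (F4) the decoy gives the same replies. The queries of round $t$ are therefore unchanged, and $B_i$ still holds.

Integrating over the fixed randomness and using (F3) and (F4), we get
$$\mathbb P(B_i\text{ and }i\text{ is }T\text{-deep})\le\frac{C\delta_T}{h_{t-1,T}}\,\mathbb P\bigl(B_i\text{ and }i\text{ has label }(t-1,T)\bigr).$$
Summing over the disjoint events $B_i$ proves (10).

The step $v_{t-1}$ is independent of the query, of $u_{t-1}$ and of the events in (10), taken together. Given these, the query is close with probability at most $(h_{t,T}/(\theta\delta_{t-1}))^d$. A union bound over $j$ and $t$, followed by (6), gives
$$\mathbb P(E_T)\le Cn\sum_{t=s_T+1}^T\frac{\delta_T}{h_{t-1,T}}\Bigl(\frac{h_{t,T}}{\delta_{t-1}}\Bigr)^d\le\frac{Cn}m=\frac CK.\qquad∎$$

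### B.4. Finishing the proof

Choose $K$ so that the two runs coincide with probability at least $\frac34$. In the truncated run, the independence of $v_M$ gives
$$\mathbb P\bigl(\|\widehat x-u_{M+1}\|\le\theta\delta_M/2\bigr)\le2^{-d}\le\tfrac14.$$
So in the real run, $\|\widehat x-x^\star\|>\theta\delta_M/2$ with probability at least $\frac12$. By strong convexity, the risk averaged over $v$ is at least
$$\lambda\theta^2\delta_M^2/16=c\,n^{-2e_M}.$$

It remains to prove the standard bound $c/n$. Take
$$F(x)=\lambda\bigl(\tfrac12\|x-u_0\|^2+\xi x_1\bigr),$$
where $\xi\in\{-1,1\}$ has mean $\tau$ or $-\tau$, and $\tau=1/(4\sqrt{Mn})$. Both laws belong to $\mathcal P$, and their minimizers are $2\tau$ apart.

An algorithm sees at most $Mn$ independent signs. The Kullback–Leibler divergence between the two experiments is at most $3Mn\tau^2=\frac3{16}$, so their total variation distance is below $\frac12$. Under one of the two laws, the output is therefore at distance at least $\tau$ from the minimizer with probability at least $\frac14$. The risk is at least $\lambda\tau^2/8\ge c/n$. ∎

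## Appendix C. Proof of Proposition 3

In this appendix constants may depend on $M$. Put $\delta_t=(Kn)^{-\frac12(1-(d/(d+2))^t)}$, so that
$$n\,\delta_t^2(\delta_t/\delta_{t-1})^d=1/K.$$
Let $u_0$ be the center of $\mathbf D$, and let $\Gamma_t=u_0+2\delta_t\mathbb Z^d$. For $t<M$, draw $u_{t+1}$ uniformly from $\Gamma_{t+1}\cap\mathbf B(u_t,\theta\delta_t)$. For fixed $\theta$ and large $K$, this set has at least $c(\delta_t/\delta_{t+1})^d$ points. Draw $u_{M+1}$ uniformly from $\mathbf B(u_M,\theta\delta_M)$.

Fix $\mu$ with $\lambda<\mu<\min\{H,\frac32\lambda\}$. Fix also a smooth function $\psi$ that equals one on $\mathbf B(0,\frac12)$ and is supported in the open unit ball. Define
$$F(x)=\frac\mu2\|x-u_0\|^2-b\sum_{t=0}^M\sum_{y\in\Gamma_t}\psi\Bigl(\frac{x-y}{\delta_t}\Bigr)\langle\xi_{t,y},x-y\rangle.$$
The vectors $\xi_{t,y}\in\{-1,1\}^d$ are independent and have independent coordinates. They have mean zero, except that $\mathbb E\xi_{t,u_t}=\mu(u_{t+1}-u_t)/b$.

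The terms of one level have disjoint supports, so $F$ is $L$-Lipschitz for small $b$. Next choose $\theta$ small. Then each sign has mean at most $\frac12$ in absolute value, and $\|\nabla^2f-\mu I\|\le C\theta$ gives the required smoothness and strong convexity. Every cutoff along the path equals one near $u_{M+1}$, so the gradient telescopes to $\nabla f(u_{M+1})=0$.

A reply depends on at most one vector $\xi_{t,y}$ from each level of the queried sample. Reveal these vectors to the algorithm, drawing each one when it is first needed. Compare this with a modified experiment in which every vector of level at least $t$ that is first drawn in round $t$ has mean zero.

In the modified experiment, the queries of round $t$ are independent of $u_t$ given $u_0,\dots,u_{t-1}$. Each of them therefore lies in $\mathbf B(u_t,\delta_t)$ with probability at most $C(\delta_t/\delta_{t-1})^d$. For a query outside this ball, the newly drawn vectors have the same law in both experiments. For a query inside it, the two laws have divergence at most $C\delta_t^2$.

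By the chain rule, the divergence of the modified joint law of the path and transcript from the real one is at most $C/K$. For large $K$, Pinsker's inequality bounds the total variation distance by $\frac14$. In the modified experiment, the output is independent of $u_{M+1}$ given $u_0,\dots,u_M$. As in Section B.4, the risk is at least $\lambda\theta^2\delta_M^2/16$. ∎

## Appendix D. Proof of Theorem 4

We first define gradient estimates on all of $\mathbf D$, without regard to cost. We then show that the algorithm can compute the parts it needs within its budget. We may assume that $n$ is large, since the error never exceeds $L\sqrt d$.

Let $\Lambda=C_0\log^3n$. Use the scales (5), with $m$ determined by
$$\max\{m,m^{2e_M}\}=c_0\,n/\log^4n.\tag{11}$$
We choose $C_0$ large and then $c_0$ small. Note that $\delta_M\ge n^{-1/2}$.

### D.1. A test for bending

All cubes below are dyadic subcubes of $\mathbf D$. For a cube $Q$ with center $x_Q$ and side $h$, let $\nabla_QF$ be the vector with coordinates
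$$\frac{F(x_Q+\frac h2\mathbf e_l)-F(x_Q-\frac h2\mathbf e_l)}h,\qquad l=1,\dots,d,$$
where $\mathbf e_l$ is the $l$th basis vector. For $x\in Q$, smoothness gives $\|\nabla_Qf-\nabla f(x)\|\le dHh$.

If $Q$ has parent $Q^+\ne\mathbf D$, put $Y_Q(F)=\nabla_QF-\nabla_{Q^+}F$. If $Q^+=\mathbf D$, put $Y_Q(F)=\nabla_QF$. In both cases $\|Y_Q(F)\|_\infty\le2L$.

For a cube $A\ne\mathbf D$ of side $h$, let $3A\subset\mathbf D^+$ be the concentric cube of side $3h$. Define
$$w_A(F)=\frac1{Lh}\sum_{y\text{ a vertex of }3A}\bigl(F(y)-F(x_A)\bigr),$$
and set $w_{\mathbf D}(F)=1$.

**Lemma 8** *Let $A$ have side $h$. Then $w_A(F)\ge0$ and $\mathbb Ew_A(F)\le Ch$. For every cube $Q\subsetneq A$,*
$$\|Y_Q(F)\|_\infty\le2L\,w_A(F).$$

**Proof** The case $A=\mathbf D$ is immediate, so let $A\ne\mathbf D$. Both $w_A$ and $Y_Q$ are linear and vanish on affine functions. By smoothness, $\mathbb Ew_A(F)=w_A(f)\le Ch$.

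Subtract a supporting affine function at $x_A$, so that $F\ge0$ and $F(x_A)=0$. This shows that $w_A(F)\ge0$. A convex function on a cube is largest at a vertex, so $0\le F\le Lh\,w_A(F)$ on $3A$.

For each $x\in A$, the ball $\mathbf B(x,h)$ lies in $3A$. Every subgradient at $x$ therefore has norm at most $Lw_A(F)$. The same bound applies to each coordinate of $\nabla_QF$ and $\nabla_{Q^+}F$. ∎

### D.2. The gradient estimates

For each sample $i$, the algorithm draws one independent uniform variable $U_i\in[0,1]$. Define $Z_{i,Q}\in\mathbb R^d$ coordinatewise by
$$(Z_{i,Q})_l=2L\,\operatorname{sign}\bigl(Y_Q(F_i)_l\bigr)\,\mathbf 1\bigl\{2LU_i<|Y_Q(F_i)_l|\bigr\}.$$
Then $\mathbb EZ_{i,Q}=Y_Q(f)$. If $Q^+$ has side $h$, Lemma 8 gives
$$\mathbb E(Z_{i,Q})_l^2=2L\,\mathbb E|Y_Q(F_i)_l|\le Ch.$$

Say that $i$ is *active* on $A$ if $U_i\le w_A(F_i)$. This has probability at most $C$ times the side of $A$. Lemma 8 also shows that
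$$Z_{i,Q}\ne0\quad\Longrightarrow\quad i\text{ is active on every }A\supsetneq Q.\tag{12}$$

A *job* is a pair $(T,h)$, where $1\le T\le M$ and $h\in(\delta_T,1]$ is a power of two. There are at most $C\log n$ jobs. Give each job its own pool $I_{T,h}$ of
$$N_{T,h}=\lceil\Lambda h/\delta_T^2\rceil$$
samples. For $x\in\mathbf D$, let $Q_r(x)$ be the cube of side $r$ containing $x$, with ties broken so that these cubes are nested. Define
$$\widehat G_T(x)=\sum_h\frac1{N_{T,h}}\sum_{i\in I_{T,h}}Z_{i,Q_{h/2}(x)},$$
where the outer sum runs over the jobs $(T,h)$.

**Lemma 9** *If $C_0$ is large enough, then with probability at least $1-1/n$ the following both hold.*

1. *For every $T\le M$, $\sup_{x\in\mathbf D}\|\widehat G_T(x)-\nabla f(x)\|\le\eta_T$, where $\eta_T=C_1\delta_T$ and $C_1$ depends only on $d$ and $H$.*

2. *For every job $(T,h)$ and every cube $A$ of side $r\ge h$, at most $CN_{T,h}r$ samples of the pool are active on $A$.*

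**Proof** Fix a job $(T,h)$, a cube of side $h/2$ and a coordinate. By Bernstein's inequality and $h>\delta_T$, the pool average differs from its mean by more than $\delta_T/\log n$ with probability at most
$$2\exp\Bigl(-\frac{cN_{T,h}\delta_T^2}{h\log^2n}\Bigr)\le2n^{-cC_0}.$$
For part 2, note that $N_{T,h}r\ge\Lambda h^2/\delta_T^2\ge\Lambda$. A Chernoff bound gives failure probability at most $e^{-c\Lambda}$ for each job and cube.

There are at most $Cn^{d/2}$ relevant cubes, so a union bound covers all these events. The expectation of $\widehat G_T(x)$ telescopes to $\nabla_Qf$ for a cube $Q\ni x$ of side at most $\delta_T$. Its bias is thus at most $dH\delta_T$. Adding the deviations of the $O(\log n)$ pool averages proves part 1. ∎

The lemma holds for all cubes at once, so it also applies to cubes that are chosen adaptively.

### D.3. Description of the algorithm

The algorithm maintains boxes $\mathbf D=R_0\supseteq R_1\supseteq\dots\supseteq R_M$, with $R_t$ known after round $t$.

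For a job $(T,h)$, put $\kappa=h/\delta_T>1$. For $s_T\le t\le T$, let $r_t$ be the smallest power of two that is at least $\min\{1,\kappa h_{t,T}\}$. By (6), these numbers are nonincreasing, from $r_{s_T}=1$ to $r_T=h$. The job keeps a list of samples for each cube it visits. Initially the list of $\mathbf D$ is the whole pool.

Round $t$ has three steps.

1. **Query.** Each job with $s_T<t\le T$ visits every cube $Q$ of side $r_t$ that meets $R_{t-1}$. Let $A\supseteq Q$ be the cube of side $r_{t-1}$. For every sample $i$ on the list of $A$, the job queries the values needed to compute $w_Q(F_i)$, and to compute $Y_{Q'}(F_i)$ for all children $Q'$ of $Q$. This takes at most $C$ queries for each pair $(i,Q)$.

2. **Screen.** The list of $Q$ consists of those samples on the list of $A$ that are active on $Q$.

3. **Localize.** Compute $\widehat G_t$ on $R_{t-1}$ from the jobs with $T=t$, counting unqueried terms as zero. Choose $x_t\in R_{t-1}$ such that
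$$\langle\widehat G_t(x_t),y-x_t\rangle\ge-\eta_t\|y-x_t\|\qquad\text{for all }y\in R_{t-1}.\tag{13}$$
Set $R_t=\{x\in R_{t-1}:\|x-x_t\|_\infty\le2\eta_t/\lambda\}$.

The output is $x_M$. If a round would exceed $n$ queries, or if (13) has no solution, the algorithm stops and outputs the center of $\mathbf D$.

The list needed in step 1 is always available. It is the initial list when $t=s_T+1$. Otherwise $A$ meets $R_{t-2}$ and was visited in the previous round.

By (12), every term omitted in step 3 is zero. That step therefore computes exactly the function $\widehat G_t$ defined in Section D.2. Each sample is used in at most $T-s_T\le k$ rounds, so the algorithm belongs to $\mathcal A_{M,k}$.

### D.4. Analysis of the algorithm

Assume the event of Lemma 9.

**Query budget.** Fix a job $(T,h)$ and a round $t$ with $s_T<t\le T$. The sides of $R_{t-1}$ are at most $C\delta_{t-1}$. In this round the job therefore makes at most
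$$CN_{T,h}\,r_{t-1}\max\{1,\delta_{t-1}/r_t\}^d$$
queries. If $r_t\ge\delta_{t-1}$, this is at most $C\Lambda\delta_M^{-2}=C\Lambda m^{2e_M}$.

Otherwise $r_t<1$, so $r_t\ge\kappa h_{t,T}$. We also have $r_{t-1}\le2\kappa h_{t-1,T}$ and $N_{T,h}\le2\Lambda\kappa/\delta_T$. By (6) and $d\ge2$, the number of queries is at most
$$C\Lambda\,\kappa^{2-d}\,\frac{h_{t-1,T}}{\delta_T}\Bigl(\frac{\delta_{t-1}}{h_{t,T}}\Bigr)^d\le C\Lambda m.$$
Summing over jobs, each round uses at most $C\log^4n\cdot\max\{m,m^{2e_M}\}$ queries. By (11), this is at most $n$ when $c_0$ is small.

**Accuracy.** Suppose $x^\star\in R_{t-1}$, as holds for $t=1$. First-order optimality and Lemma 9 show that $x^\star$ satisfies (13), so a solution $x_t$ exists. Strong convexity, first-order optimality and (13) with $y=x^\star$ give
$$\lambda\|x_t-x^\star\|^2\le\langle\nabla f(x_t),x_t-x^\star\rangle\le2\eta_t\|x_t-x^\star\|.$$
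Thus $\|x_t-x^\star\|\le2\eta_t/\lambda$ and $x^\star\in R_t$. By induction the algorithm completes all $M$ rounds, and
$$f(x_M)-f(x^\star)\le\langle\nabla f(x_M),x_M-x^\star\rangle\le4\eta_M^2/\lambda\le Cm^{-2e_M}.$$

By (11), $m^{-2e_M}=(c_0n/\log^4n)^{-\min\{2e_M,1\}}$. The complement of the event in Lemma 9 adds at most $L\sqrt d/n$ to the risk. This proves Theorem 4. ∎
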